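# A Comparison of Feynman-Kac Particle Systems with Independent Samples, with Applications to Uniform Convergence in Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the discrete time genetic particle approximation, with multinomial selection, of a Feynman-Kac flow $\eta_n$ whose fitness functions are bounded above and below at each time. Up to a total variation error of order $m^{-1/2}$, the empirical measure of $N$ particles is dominated in the convex order by an exponentially weighted Poisson sample, of mean size $m$, from the exact measure $\eta_n$. Here $m=\lfloor N/4\Lambda\rfloor\ge1$, and $\Lambda$ is an explicit sum over the past. This yields upper and lower comparisons with independent sampling over every countable, uniformly bounded class of functions.

Suppose now that the fitness functions take values in $[1/a,a]$, with $a>1$. For flows that are uniformly stable in total variation, we replace the entropy condition in the uniform convergence theorem of Del Moral and Miclo by a necessary and sufficient one: the particles converge uniformly in time over a class if and only if independent samples from the $\eta_n$ do. If the stability rate is summable, the same equivalence holds for every rate $N^{-\theta}$ with $0<\theta\le1/2$. Under the original hypotheses of that theorem, with stability rate $e^{-\gamma T}$, we raise its exponent from $\gamma/(\gamma+1+2\log a)$ to $\gamma/(\gamma+\log a)$ and show that this value is the best possible.

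**Keywords:** interacting particle systems, Feynman-Kac formulae, convex order, empirical processes, asymptotic stability, uniform convergence.

**A.M.S. codes:** 60K35, 60G35, 60E15, 60G57, 65C05.

## 1 Introduction

### 1.1 Background and Motivations

This paper is concerned with the particle approximation of the distributions

$$\eta_n(f)=\frac{\mathbb E\big(f(X_n)\prod_{k=1}^n g_k(X_{k-1})\big)}{\mathbb E\big(\prod_{k=1}^n g_k(X_{k-1})\big)},$$

where $X$ is a Markov chain and the $g_k$ are positive fitness functions. In nonlinear filtering, $\eta_n$ is the predictor of the signal. The genetic algorithm approximates it by the empirical measure $\eta_n^N$ of $N$ interacting particles, and one wants error bounds that do not deteriorate with $n$.

The basic result is Theorem 2.11 of Del Moral and Miclo [10]; see also [6, 9]. Let $1/a\le g_n\le a$, and let $\mathcal F$ be a countable class of functions bounded by one, with a finite uniform entropy integral. If the flow forgets its initial condition uniformly in the seminorm $\|\cdot\|_{\mathcal F}$, then $\sup_n\mathbb E\|\eta_n^N-\eta_n\|_{\mathcal F}\to0$. If it forgets at rate $e^{-\gamma T}$, then all the $\mathbb L^r$ errors are $O(N^{-\alpha/2})$, with $\alpha=\gamma/(\gamma+1+2\log a)$.

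Later work has gone in two directions. Under mixing or uniform total variation stability, the rate $N^{-1/2}$ is known for a single test function [3, 7, 14]. Under mixing conditions it is also known for classes with finite uniform entropy, together with concentration inequalities [3, 8]. On noncompact spaces there are results on time averages [20], on asymptotic variances [11, 21], on $\mathbb L^r$ errors under Lyapunov conditions [1, 5], and on the Kolmogorov distance [4].

The estimates over general classes rest on a telescoping sum of local sampling errors. The local samples are drawn from random measures, which can be singular with respect to the $\eta_n$. One therefore imposes an entropy condition that is uniform over all probability measures. Moreover, the local errors are added by the triangle inequality. This method does not say for which classes uniform convergence actually holds, nor at what rate.

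Here we compare the whole particle system with a single independent sample from $\eta_n$. Let $u_k(\eta)$ be the mean error, over $\mathcal F$, of $k$ independent draws from $\eta$. Assume only that each $g_n$ is bounded above and below. For every countable class bounded by one and every $r\ge1$, we prove

$$\mathbb E\big(\|\eta_n^N-\eta_n\|_{\mathcal F}^r\big)^{1/r}\le\frac1m\sum_{k=1}^m u_k(\eta_n)+C\sqrt{\frac rm},\qquad u_m(\eta_n)\le C\Big(\frac Nm\,\mathbb E\|\eta_n^N-\eta_n\|_{\mathcal F}+\frac1{\sqrt m}\Big).$$

The constant $C$ is universal, and $m$ is any integer with $1\le m\le N/(4\Lambda_{0,n})$. The number $\Lambda_{0,n}$ is defined in (5). It is bounded in $n$ when $1/a\le g_n\le a$ and the flow is stable in total variation at a summable rate. We know of no earlier comparison of this kind.

Several ingredients are classical.

- Our reference random measure is the transition law of Feller's branching diffusion [13]. Its behavior under thinning underlies the Poisson representations of [15].
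- Comparison of branching systems through cones of convex functions goes back at least to [2].
- Our random sampling times are a continuous version of those in [16].
- Symmetrization, the layer decomposition of multipliers and Yurinskii's martingale can be found in [17, 19].

The new steps are a convex comparison for one multinomial sampling step that can be iterated (Lemma 3.2), and a reweighting of the particles that makes old sampling steps cheap (Section 4.1).

### 1.2 Description of the Models

Let $E$ be a Polish space with at least two points, let $K_n$, $n\ge1$, be Markov kernels on $E$, and let $\eta_0$ be a probability measure. The measurable functions $g_n$ always satisfy the first of the following conditions, and sometimes the second.

$(\mathcal G)$ *For each $n\ge1$, $0<\inf g_n\le\sup g_n<\infty$.*

$(\mathcal G)_a$ *There is $a>1$ such that $1/a\le g_n\le a$ for all $n\ge1$.*

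The limiting process is $\eta_n=\Phi_n(\eta_{n-1})$, where $\Phi_n(\mu)(f)=\mu(g_nK_nf)/\mu(g_n)$. Given the past, the particles $\xi_n^1,\dots,\xi_n^N$ are independent with common law $\mu_n$, where

$$\mu_0=\eta_0,\qquad\mu_n=\Phi_n(\eta_{n-1}^N),\qquad\eta_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i}.$$

A *class* is a nonempty countable set $\mathcal F$ of measurable functions bounded by one. For a signed measure $\sigma$, put $\|\sigma\|_{\mathcal F}=\sup_{f\in\mathcal F}|\sigma(f)|$, and let $\|\sigma\|_{\rm var}$ be the total mass of $|\sigma|$. We write $\|\cdot\|_r$ for the norm of $\mathbb L^r(\mathbb P)$. The letters $c,C$ denote positive universal constants that may change from line to line.

For independent $Y_i$ with law $\eta$, set

$$u_k(\eta)=\mathbb E\Big\|\frac1k\sum_{i=1}^k\delta_{Y_i}-\eta\Big\|_{\mathcal F},\qquad\bar u_m(\eta)=\frac1m\sum_{k=1}^mu_k(\eta).$$

By Jensen's inequality, $u_k$ is nonincreasing and $ku_k$ is nondecreasing.

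Let $\mathcal N(\varepsilon,\mathcal F)$ be the supremum, over all probability measures $\mu$, of the $\mathbb L^2(\mu)$ covering number of $\mathcal F$ at radius $\varepsilon$. Put $I(\mathcal F)=\int_0^1\sqrt{\log\mathcal N(\varepsilon,\mathcal F)}\,d\varepsilon$. By [19, Theorem 2.14.1], for every $\eta$,

$$u_k(\eta)\le C\,(1+I(\mathcal F))/\sqrt k.\tag{1}$$

### 1.3 Outline and Contents

Section 2 introduces the constants $\Lambda_{p,n}$ and relates them to the stability of the flow. Section 3 develops the convex comparison. Section 4 contains the main results: the comparison theorem (Theorem 4.1), the two-sided error estimate (Theorem 4.2), and the uniform convergence theorems (Theorems 4.3 and 4.4). The examples of Section 5 show that the order of $m$ and the exponent in Theorem 4.4 cannot be improved in general.

We do not treat continuous time, other selection schemes, or the unbounded potentials of [1, 5].

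## 2 Structural Properties of the Limiting Process

### 2.1 Dynamics Structure

For $q\le n$, put

$$Q_{q,n}=(g_{q+1}K_{q+1})\cdots(g_nK_n),\qquad g_{q,n}=Q_{q,n}1,\qquad K_{q,n}f=\frac{Q_{q,n}f}{g_{q,n}},$$

with $Q_{n,n}=\mathrm{Id}$. As in [10, Lemma 2.1], the semigroup $\Phi_{q,n}=\Phi_n\circ\dots\circ\Phi_{q+1}$ is given by

$$\Phi_{q,n}(\mu)=\Psi_{q,n}(\mu)K_{q,n},\qquad\Psi_{q,n}(\mu)(f)=\frac{\mu(g_{q,n}f)}{\mu(g_{q,n})}.\tag{2}$$

Let $\lambda_{q,n}$ be the largest measure that lies below $K_{q,n}(x,\cdot)$ for every $x$. By (2), $\Phi_{q,n}(\mu)\ge\lambda_{q,n}$ for every $\mu$. We set $\lambda_{-1,n}=\eta_n$. Since $K_{q-1,n}(x,\cdot)=\Phi_{q,n}(\Phi_q(\delta_x))$, we have

$$\eta_n=\lambda_{-1,n}\ge\lambda_{0,n}\ge\dots\ge\lambda_{n,n}=0.\tag{3}$$

Define

$$\beta_{q,n}=1-\lambda_{q,n}(E),\qquad R_{q,n}=\frac{\sup g_{q,n}}{\inf g_{q,n}}.\tag{4}$$

Thus $\beta_{q,n}$ is the Doeblin coefficient of $K_{q,n}$, and $\beta_{-1,n}=0$. For $0\le p\le n$, set

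$$\Lambda_{p,n}=\sum_{q=p}^nR_{q,n}\,\beta_{q,n}.\tag{5}$$

This number does not depend on $\eta_0$. Under $(\mathcal G)_a$ we have $R_{q,n}\le a^{2(n-q)}$, so

$$n-p\le T\quad\Longrightarrow\quad\Lambda_{p,n}\le L_T:=\frac{a^{2T+2}}{a^2-1}.\tag{6}$$

### 2.2 Asymptotic Stability

Put

$$d(T)=\sup_{q\ge0}\ \sup_{\mu,\nu}\ \tfrac12\|\Phi_{q,q+T}(\mu)-\Phi_{q,q+T}(\nu)\|_{\rm var}.$$

We use two stability conditions.

$(\mathcal S)_1$ $\quad d(T)\to0$ *as* $T\to\infty$.

$(\mathcal S)_2$ $\quad\Sigma:=\sum_{T\ge0}d(T)<\infty$.

Sufficient conditions for $d(T)$ to decay exponentially are given in [10, Section 2.1.2].

**Proposition 2.1** *Assume $(\mathcal G)_a$. Under $(\mathcal S)_1$,*

$$\beta(T):=\sup_{q\ge0}\beta_{q,q+T}\longrightarrow0.$$

*Under $(\mathcal S)_2$,*

$$\Lambda_*:=\sup_n\Lambda_{0,n}\le6\Sigma e^{2a^2\Sigma}.$$

**Proof:** We start with a quantitative form of the usual construction of small sets [18]. Let $P_1,P_2$ be Markov kernels with $\frac12\|P_i(x,\cdot)-P_i(y,\cdot)\|_{\rm var}\le d_i$ for all $x,y$. Fix $x_0$, and put $\nu_1=P_1(x_0,\cdot)$ and $\nu_2=\nu_1P_2$. Let $k(y,\cdot)\in[0,1]$ be a jointly measurable density of $P_2(y,\cdot)\wedge\nu_2$ with respect to $\nu_2$. Then $\int k(y,z)\nu_2(dz)\ge1-d_2$, and for every $x$,

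$$P_1P_2(x,dz)\ge\Big(\int\nu_1(dy)\,k(y,z)-d_1\Big)_+\nu_2(dz).$$

The right-hand side does not depend on $x$ and has mass at least $1-d_1-d_2$.

For $q\le j\le n$, take $P_1(x,\cdot)=\Psi_{j,n}(\Phi_{q,j}(\delta_x))$ and $P_2=K_{j,n}$, so that $P_1P_2=K_{q,n}$. The identity

$$\Psi_{j,n}(\mu)f-\Psi_{j,n}(\nu)f=\frac{(\mu-\nu)\big(g_{j,n}\,[f-\Psi_{j,n}(\nu)f]\big)}{\mu(g_{j,n})}$$

shows that $\Psi_{j,n}$ is $2R_{j,n}$-Lipschitz in variation. Therefore

$$\beta_{q,n}\le2R_{j,n}\,d(j-q)+d(n-j).\tag{7}$$

Under $(\mathcal S)_1$, keep $n-j=i$ fixed. This gives $\limsup_T\beta(T)\le d(i)$ for every $i$, which proves the first assertion.

Under $(\mathcal S)_2$, the standard product formula $g_{q,n}(x)=\prod_{j=q}^{n-1}\Phi_{q,j}(\delta_x)(g_{j+1})$ gives

$$R_{q,n}\le\prod_{T\ge0}(1+a^2d(T))\le R_*:=e^{a^2\Sigma}.$$

Take $j-q=\lfloor(n-q)/2\rfloor$ in (7) and sum over $q$. We obtain $\Lambda_{0,n}\le R_*(4R_*+2)\Sigma\le6R_*^2\Sigma$. ∎

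## 3 Convex Comparison of Random Measures

In this section, measures are finite and nonnegative on a Polish space, and random measures have integrable mass. We write $X\preceq X'$ if

$$\mathbb E\,\varphi(X(f_1),\dots,X(f_d))\le\mathbb E\,\varphi(X'(f_1),\dots,X'(f_d))$$

for all $d$, all bounded measurable $f_i$, and all convex Lipschitz $\varphi:\mathbb R^d\to\mathbb R$.

This order is preserved by mixtures and by independent sums. It holds whenever $X$ is a conditional mean of $X'$. By monotone convergence, it implies $\mathbb E\|X-\eta\|_{\mathcal F}^r\le\mathbb E\|X'-\eta\|_{\mathcal F}^r$ for every class $\mathcal F$, every fixed measure $\eta$ and every $r\ge1$.

### 3.1 Exponentially Weighted Poisson Samples

For a measure $\rho$ and $b>0$, put

$$\Pi_b(\rho)=b\sum_jw_j\,\delta_{Y_j},$$

where $(Y_j)$ is a Poisson point process with intensity $\rho/b$, and the $w_j$ are independent standard exponential variables. Put $\Pi_0(\rho)=\rho$. If $\rho$ is random, this construction is made conditionally on $\rho$.

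The variable $\Pi_b(\rho)(f)$ has mean $\rho(f)$ and variance $2b\rho(f^2)$. For $f\ge0$,

$$\mathbb E\,e^{-\Pi_b(\rho)(f)}=\exp\Big(-\rho\Big(\frac f{1+bf}\Big)\Big).\tag{8}$$

In particular, $\Pi_b(\rho+\rho')$ is distributed as the sum of independent copies of $\Pi_b(\rho)$ and $\Pi_b(\rho')$.

**Lemma 3.1** *Let $0\le b\le B$.*

*(i) We have $\Pi_b(\rho)\preceq\Pi_B(\rho)$.*

*(ii) If $\rho$ has mass $v>0$ and $B\ge b+v$, then $\Pi_b(\rho)\preceq B\,\iota\,w\,\delta_Y$. Here $\iota,w,Y$ are independent, $\iota$ is Bernoulli with mean $v/B$, $w$ is standard exponential, and $Y$ has law $\rho/v$.*

**Proof:** By (8), $\Pi_{B-b}(\Pi_b(\rho))$ has the law of $\Pi_B(\rho)$. Its conditional mean is $\Pi_b(\rho)$, which proves (i).

For (ii), let $(W_s)_{s\ge0}$ be the subordinator with $\mathbb Ee^{-\theta W_s}=\exp(-s\theta/(1+b\theta))$, independent of $(w,Y)$. We make three comparisons.

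First, move all the mass of $\Pi_b(\rho)$ to one of its points, chosen with probability proportional to its weight. This preserves the conditional mean. The chosen point has law $\rho/v$ and is independent of the total mass. Hence $\Pi_b(\rho)\preceq W_v\delta_Y$. For $b=0$ this is just $\rho=\mathbb E(v\delta_Y)$.

Second, let $\psi$ be convex and Lipschitz on $\mathbb R$. For $y,y'\ge0$,

$$\psi(x+y+y')+\psi(x)\ge\psi(x+y)+\psi(x+y').$$

Applying this to two consecutive increments of $W$ of equal duration shows that $s\mapsto\mathbb E\psi(W_s)$ is midpoint convex. It is also Lipschitz, hence convex. Jensen's inequality, conditionally on $Y$, gives $W_v\delta_Y\preceq W_{vw}\delta_Y$.

Third,

$$\mathbb Ee^{-\theta W_{vw}}=\frac{1+b\theta}{1+(b+v)\theta}=\frac b{b+v}+\frac v{b+v}\cdot\frac1{1+(b+v)\theta}.$$

So $W_{vw}$ is exponential with mean $b+v$ with probability $v/(b+v)$, and is zero otherwise. Multiply it by an independent variable equal to $B/(b+v)$ with probability $(b+v)/B$, and to zero otherwise. This multiplier has mean one, and the product has the law of $B\iota w$. ∎

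### 3.2 One Sampling Step

Let $t^1<t^2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and put

$$\tau=\max(t^{N+1},N/2),\qquad J=\#\{i:\ t^i<\tau\}.\tag{9}$$

When $t^{N+1}\ge N/2$, we have $J=N$.

**Lemma 3.2** *Let $\xi^1,\xi^2,\dots$ be independent with law $\mu$, and independent of $(t^i)$. Let $\kappa$ be a nonnegative kernel such that every $\kappa(x,\cdot)$ has mass at most $\ell$. Put $X=\tau^{-1}\sum_{i\le J}\kappa(\xi^i,\cdot)$. Then, for every $b\ge0$,*

$$\Pi_b(X)\preceq\Pi_{b+2\ell/N}(\mu\kappa).$$

**Proof:** We may assume $\ell>0$. By putting the missing mass on an extra point, where all test functions vanish, we may also assume that every $\kappa(x,\cdot)$ has mass exactly $\ell$. Set $B=b+2\ell/N$.

Given $\tau$, $J$ and the $\xi^i$, the measure $\Pi_b(X)$ is an independent sum of the measures $\Pi_b(\kappa(\xi^i,\cdot)/\tau)$. Since $\ell/\tau\le2\ell/N$, Lemma 3.1(ii) applies to each of them. After averaging over the $\xi^i$, we obtain

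$$\Pi_b(X)\preceq B\sum_{i\le J}\iota_i\,w_i\,\delta_{Y_i}.\tag{10}$$

Given $(\tau,J)$, the $\iota_i$ are independent Bernoulli variables with mean $\ell/(B\tau)$. The $Y_i$ have law $\mu\kappa/\ell$. The $Y_i$ and the $w_i$ are independent of each other and of $(\tau,J,(\iota_i))$.

Given $(\tau,J)$, the times $t^1,\dots,t^J$ are the order statistics of $J$ independent uniform variables on $(0,\tau)$. This holds both when $\tau=t^{N+1}$ and when $\tau=N/2$. Also $\ell/B\le N/2\le\tau$. Hence $\sum_{i\le J}\iota_i$ has the law of $\#\{i:t^i<\ell/B\}$, which is Poisson with mean $\ell/B$. The right-hand side of (10) therefore has the law of $\Pi_B(\mu\kappa)$. ∎

### 3.3 Mean Errors of the Weighted Sample

**Lemma 3.3** *Let $\eta$ be a probability measure, $\mathcal F$ a class, $m\ge1$ an integer, and $Z=\|\Pi_{1/m}(\eta)-\eta\|_{\mathcal F}$. Then*

$$\mathbb EZ\le\bar u_m(\eta)+\sqrt{2/m},\qquad\|Z\|_r\le\mathbb EZ+C\sqrt{r/m}\quad(1\le r\le m).$$

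**Proof:** Write

$$\Pi_{1/m}(\eta)-\eta=\frac1m\int_0^\infty\sum_{j:\,w_j>s}(\delta_{Y_j}-\eta)\,ds+\big(\Pi_{1/m}(\eta)(1)-1\big)\eta.$$

The last term has mean norm at most $\sqrt{2/m}$. The inner sum has a Poisson number of terms, with mean $me^{-s}$. So the mean norm of the first term is at most

$$\frac1m\sum_{k\ge1}ku_k(\eta)\int_0^me^{-v}\frac{v^{k-1}}{k!}\,dv=\frac1m\sum_{k\ge1}u_k(\eta)\,\mathbb P(\mathrm{Poisson}(m)\ge k).$$

These probabilities are at most one and add up to $m$. Since $u_k$ is nonincreasing, the expression is at most $\bar u_m(\eta)$.

Next, $\Pi_{1/m}(\eta)$ is a sum of $m$ independent copies of $\Pi_{1/m}(\eta/m)$. Their masses are $H_i/m$, with $\mathbb EH_i=1$ and $\mathbb Ee^{H_i/2}=e$. Revealing the copies one at a time writes $Z-\mathbb EZ$ as a sum of martingale differences $D_i$ with $|D_i|\le(H_i+1)/m$. For $|s|\le m/4$, the conditional mean of $e^{sD_i}$ is at most

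$$1+\frac{s^2}{2m^2}\,\mathbb E\big((H_1+1)^2e^{(H_1+1)/4}\big)\le e^{Cs^2/m^2}.$$

Thus $\mathbb P(Z-\mathbb EZ>y)\le e^{-cm\min(y,y^2)}$ for $y>0$. Integrating this tail gives the second estimate. ∎

## 4 Asymptotic Behavior of the Particle Systems

### 4.1 The Comparison Theorem

**Theorem 4.1** *Assume $(\mathcal G)$. Let $0\le p\le n$, and let $m$ be an integer with $1\le m\le N/(4\Lambda_{p,n})$. On an extension of the probability space there is a random measure $A$ on $E$ such that*

$$A\preceq\Pi_{1/m}(\eta_n)\tag{11}$$

*and, for $1\le r\le m$,*

$$\big\|\,\|\eta_n^N-A\|_{\rm var}\big\|_r\le C\sqrt{r/m}+2\beta_{p-1,n}.\tag{12}$$

*The last term vanishes for $p=0$.*

**Proof:** We drop the index $n$ from $\lambda_{q,n}$, $\beta_{q,n}$ and $R_{q,n}$. The idea is to cut $\eta_n$ into layers along (3). Layer $k$ will be exposed only to the sampling steps $k,\dots,n$.

*Step 1: notation.* For $0\le k\le n$, put $\nu_k=\lambda_{k-1}-\lambda_k$. These measures are nonnegative, their sum is $\eta_n$, and $\sum_{k\le q}\nu_k(1)=\beta_q$. Put

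$$\pi_q(x,\cdot)=K_{q,n}(x,\cdot)-\lambda_q,\qquad h_q=\frac{g_{q,n}}{\mu_q(g_{q,n})}.$$

The kernel $\pi_q$ is nonnegative with mass $\beta_q$. Also $0<h_q\le R_q$ and $\mu_q(h_q)=1$. By (2),

$$P_q^-:=\Phi_{q,n}(\mu_q)-\lambda_q=\int\mu_q(dx)\,h_q(x)\,\pi_q(x,\cdot),$$

$$P_q:=\Phi_{q,n}(\eta_q^N)-\lambda_q=\frac1{N\eta_q^N(h_q)}\sum_{i=1}^Nh_q(\xi_q^i)\,\pi_q(\xi_q^i,\cdot).$$

With $P_{-1}=0$, we have

$$P_q^-=P_{q-1}+\nu_q,\qquad P_n=\eta_n^N.\tag{13}$$

Extend generation $q$ to an infinite sequence $(\xi_q^i)_{i\ge1}$, independent with law $\mu_q$ given the past. Attach to it an independent unit rate Poisson process $(t_q^i)$, and define $\tau_q,J_q$ by (9). These extra variables do not affect the particle system. From now on, "the past" of step $q$ includes all the variables of the earlier generations.

Call step $q$ *regular* if $t_q^{N+1}\ge N/2$. Put

$$z_q=\frac N{t_q^{N+1}}\,\eta_q^N(h_q),\qquad\zeta_{k,q}=z_k\cdots z_q,\qquad\zeta_{k,k-1}=1.$$

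For $p\le q\le n+1$, let $\mathcal A_q$ be the set of $k\in\{p,\dots,q\wedge n\}$ such that, for every $j$ with $k\le j<q$, step $j$ is regular and $\zeta_{k,j}\le2$. This set is determined by the past of step $q$.

*Step 2: construction.* We define measures $A_q^k$, for $0\le k\le n$, by induction on $q$, starting from $A_{p-1}^k=\nu_k$. The induction hypothesis at step $q\in\{p,\dots,n\}$ is

$$\sum_{k\in\mathcal A_q}\frac{A_{q-1}^k}{\zeta_{k,q-1}}\le P_q^-.\tag{14}$$

For $q=p$ this reads $\nu_p\le P_p^-$, which follows from (13).

Given (14), there are functions $\phi^k\ge0$, $k\in\mathcal A_q$, such that

$$\sum_k\phi^k\le1,\qquad A_{q-1}^k=\zeta_{k,q-1}\,\phi^k\,P_q^-.$$

As $E$ is Polish, they can be chosen jointly measurable in the past and in the space variable. Put $A_q^k=A_{q-1}^k$ for $k\notin\mathcal A_q$. For $k\in\mathcal A_q$, put

$$\kappa_q^k(x,dy)=\zeta_{k,q-1}\,h_q(x)\,\phi^k(y)\,\pi_q(x,dy),\qquad A_q^k=\frac1{\tau_q}\sum_{i\le J_q}\kappa_q^k(\xi_q^i,\cdot).$$

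If step $q$ is regular, then $A_q^k=\zeta_{k,q}\phi^kP_q$ for $k\in\mathcal A_q$. If it is not, then $\mathcal A_{q+1}$ contains no $k\le q$. In both cases,

$$\sum_{k\in\mathcal A_{q+1},\ k\le q}\frac{A_q^k}{\zeta_{k,q}}\le P_q.\tag{15}$$

For $q<n$, adding $A_q^{q+1}=\nu_{q+1}$ and using (13) gives (14) at step $q+1$. Finally, set $A=\sum_kA_n^k$.

*Step 3: convex domination.* On $E\times\{0,\dots,n\}$, put

$$\bar A_q=\sum_kA_q^k\otimes\delta_k,\qquad\kappa_q=\sum_{k\in\mathcal A_q}\kappa_q^k\otimes\delta_k.$$

Each $\kappa_q(x,\cdot)$ has mass at most $2R_q\beta_q$. If $\sigma_q$ is the part of $\bar A_{q-1}$ carried by the layers outside $\mathcal A_q$, then

$$\bar A_{q-1}=\sigma_q+\mu_q\kappa_q,\qquad\bar A_q=\sigma_q+\frac1{\tau_q}\sum_{i\le J_q}\kappa_q(\xi_q^i,\cdot).$$

Conditionally on the past, apply Lemma 3.1(i) to the first summand and Lemma 3.2 to the second. For every $b\ge0$, this gives

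$$\Pi_b(\bar A_q)\preceq\Pi_{b+4R_q\beta_q/N}(\bar A_{q-1}).$$

Let $\bar\eta=\bar A_{p-1}=\sum_k\nu_k\otimes\delta_k$. Iterating from $b=0$ and $q=n$, we obtain

$$\bar A_n\preceq\Pi_{4\Lambda_{p,n}/N}(\bar\eta)\preceq\Pi_{1/m}(\bar\eta).\tag{16}$$

Projecting on $E$ proves (11).

*Step 4: control of the weights.* Put

$$U_q=\eta_q^N(h_q)-1,\qquad U_q'=\log\frac N{t_q^{N+1}}-\mathbb E\log\frac N{t_q^{N+1}}.$$

Since $\mathbb E(N/t_q^{N+1})=1$, Jensen's inequality gives $\log(N/t_q^{N+1})\le U_q'$. Hence $\log z_q\le U_q+U_q'$.

For $|s|\le N/(2R_q)$, the conditional means of $e^{sU_q}$ and $e^{sU_q'}$, given the past, are at most $e^{s^2R_q/N}$. For $U_q$, this follows from $|h_q-1|\le R_q$, from $\mu_q(h_q^2)\le R_q$, and from $e^x\le1+x+x^2$ on $[-1,1]$. For $U_q'$, the second derivative of the logarithm of the Laplace transform is

$$(\log\Gamma)''(N+1-s)=\sum_{j\ge1}(N-s+j)^{-2}\le\frac1{N-s}\le\frac2N.$$

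For $p\le k\le n$, put

$$V_k=\sum_{q=k}^nR_q,\qquad M_k=\max_{k\le i\le j\le n}\Big|\sum_{q=i}^jU_q\Big|,$$

and define $M_k'$ in the same way from $U'$. If $M_k\ge y$, some partial sum started at $k$ has absolute value at least $y/2$. The exponential maximal inequality, with $s=\pm Ny/(4V_k)$, gives

$$\mathbb P(M_k\ge y)\vee\mathbb P(M_k'\ge y)\le2e^{-Ny^2/(16V_k)},\qquad0<y\le1.$$

Set $\chi_k=\min\{1,4(M_k+M_k')\}$ for $k\ge p$, and $\chi_k=1$ for $k<p$. The sequence $(\chi_k)$ is nonincreasing with values in $[0,1]$, and

$$\|\chi_k\|_r\le C\sqrt{rV_k/N},\qquad k\ge p,\ r\ge1.\tag{17}$$

Suppose $\chi_k<1$. For $k\le j\le n$, both $\log(N/t_j^{N+1})$ and $\log\zeta_{k,j}$ are then at most $\chi_k/4<\log2$. Therefore $k\in\mathcal A_{n+1}$ and $1/\zeta_{k,n}\ge1-\chi_k$. By (15) with $q=n$,

$$\eta_n^N\ge\sum_{k=0}^n(1-\chi_k)A_n^k.\tag{18}$$

*Step 5: the variation distance.* Let

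$$\Delta=\max_{0\le j\le n}\Big|\sum_{k\le j}\big(A_n^k(1)-\nu_k(1)\big)\Big|.$$

By (18) and summation by parts,

$$(A-\eta_n^N)_+(1)\le\sum_k\chi_kA_n^k(1)\le\sum_k\chi_k\nu_k(1)+\Delta.$$

Since $|A(1)-1|\le\Delta$, it follows that

$$\|\eta_n^N-A\|_{\rm var}=2(A-\eta_n^N)_+(1)+1-A(1)\le2\beta_{p-1}+2\sum_{k\ge p}\chi_k\nu_k(1)+3\Delta.$$

By (17) and the Cauchy-Schwarz inequality,

$$\Big\|\sum_{k\ge p}\chi_k\nu_k(1)\Big\|_r\le C\sqrt{\frac rN}\Big(\sum_{k\ge p}\nu_k(1)V_k\Big)^{1/2}\le C\sqrt{\frac{r\Lambda_{p,n}}N}\le C\sqrt{\frac rm}.$$

Finally, $\Delta=\|\bar A_n-\bar\eta\|_{\mathcal H}$, where $\mathcal H$ is the class of indicators of the sets $E\times\{0,\dots,j\}$. The layers of $\Pi_{1/m}(\bar\eta)$ are independent, so Doob's inequality gives

$$\mathbb E\|\Pi_{1/m}(\bar\eta)-\bar\eta\|_{\mathcal H}\le2\sqrt{2/m}.$$

By (16) and Lemma 3.3, $\|\Delta\|_r\le C\sqrt{r/m}$ for $r\le m$. This proves (12). ∎

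### 4.2 $\mathbb L^r$-mean Errors

Convex functions turn (11) into an upper bound, and concave functions turn it into a lower bound.

**Theorem 4.2** *Assume $(\mathcal G)$, and let $p,n,m$ be as in Theorem 4.1. For every class $\mathcal F$ and every $r\ge1$,*

$$\big\|\,\|\eta_n^N-\eta_n\|_{\mathcal F}\big\|_r\le\bar u_m(\eta_n)+C\sqrt{r/m}+2\beta_{p-1,n},\tag{19}$$

$$u_m(\eta_n)\le C\Big(\frac Nm\,\mathbb E\|\eta_n^N-\eta_n\|_{\mathcal F}+\frac1{\sqrt m}+\beta_{p-1,n}\Big).\tag{20}$$

**Proof:** For $r\le m$, (19) follows from Theorem 4.1, Lemma 3.3 and the inequality

$$\|\eta_n^N-\eta_n\|_{\mathcal F}\le\|\eta_n^N-A\|_{\rm var}+\|A-\eta_n\|_{\mathcal F}.$$

For $r>m$ it is trivial, because its left-hand side is at most $2$.

We turn to (20), and write $\mathcal E=\mathbb E\|\eta_n^N-\eta_n\|_{\mathcal F}$. By monotone convergence and uniform approximation, we may assume that $\mathcal F$ is finite and that its elements are constant on the sets of a finite measurable partition of $E$. For a finite family of points, put

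$$\mathrm{Rad}(x_1,\dots,x_k)=\mathbb E_\epsilon\Big\|\sum_{i=1}^k\epsilon_i(\delta_{x_i}-\eta_n)\Big\|_{\mathcal F},$$

where the $\epsilon_i$ are independent symmetric signs. Adding a point does not decrease $\mathrm{Rad}$, and increases it by at most $2$.

*The particles.* Jensen's inequality gives $\mathbb E\|\mu_n-\eta_n\|_{\mathcal F}\le\mathcal E$. For $k\le N$, it also gives

$$\mathbb E\Big\|\sum_{i\le k}(\delta_{\xi_n^i}-\mu_n)\Big\|_{\mathcal F}\le N\,\mathbb E\|\eta_n^N-\mu_n\|_{\mathcal F}\le2N\mathcal E.$$

Hence $\mathbb E\|\sum_{i\le k}(\delta_{\xi_n^i}-\eta_n)\|_{\mathcal F}\le3N\mathcal E$. Separating the two signs and using exchangeability, we get

$$\mathbb E\,\mathrm{Rad}(\xi_n^1,\dots,\xi_n^N)\le6N\mathcal E.\tag{21}$$

*A concave functional.* At each time, give each particle a fresh independent label, uniform on $\{1,\dots,L\}$. This is the particle system of a model on $E\times\{1,\dots,L\}$ with the same $R_{q,n}$ and $\beta_{q,n}$. Apply Theorem 4.1 to that model, and write $\Pi=m^{-1}\sum_jw_j\delta_{Y_j}$ for the measure that dominates $A$.

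Call *cell* the product of a set of the partition with a single label. For a set $S$ of cells, define $\mathrm{Rad}(S)$ by taking one point in each of them, and let $S^c$ be the union of the other cells. The function

$$\psi(\rho)=\min_S\big\{\mathrm{Rad}(S)+2m\,\rho(S^c)\big\}$$

is a concave Lipschitz function of the masses of the cells. Hence $\mathbb E\psi(\Pi)\le\mathbb E\psi(A)$. Take for $S$ the cells occupied by the particles. By (21) and (12),

$$\mathbb E\psi(\Pi)\le6N\mathcal E+C\sqrt m+4m\beta_{p-1,n}.\tag{22}$$

*The independent sample.* Let $S_0$ be the set of cells that contain a point $Y_j$ with $w_j\ge1$. Each of them has $\Pi$-mass at least $1/m$. For every $S$, therefore,

$$\mathrm{Rad}(S_0)\le\mathrm{Rad}(S)+2\,\#(S_0\setminus S)\le\mathrm{Rad}(S)+2m\,\Pi(S^c).$$

Thus $\psi(\Pi)\ge\mathrm{Rad}(S_0)$.

The number $G$ of indices with $w_j\ge1$ is Poisson with mean $m/e$. The mean number of pairs of these indices that share a label is at most $m^2/(2L)$. By the symmetrization inequality, $k$ independent draws from $\eta_n$ satisfy $\mathbb E\,\mathrm{Rad}\ge ku_k(\eta_n)/2$, and $ku_k\ge(k\wedge m)u_m$. Consequently

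$$\mathbb E\psi(\Pi)\ge\tfrac12\,u_m(\eta_n)\,\mathbb E(G\wedge m)-m^2/L.$$

Since $G$ is a sum of $m$ independent Poisson variables with mean $1/e$, we have $\mathbb E(G\wedge m)\ge m(1-e^{-1/e})$. Combine this with (22) and let $L\to\infty$ to obtain (20). ∎

### 4.3 Uniform Convergence with Respect to Time

For flows that are stable in total variation, we can now say exactly for which classes uniform convergence holds.

**Theorem 4.3** *Assume $(\mathcal G)_a$. Let $\eta_0$ be any initial law and $\mathcal F$ any class.*

*(i) Under $(\mathcal S)_1$,*

$$\lim_{N\to\infty}\sup_n\mathbb E\|\eta_n^N-\eta_n\|_{\mathcal F}=0\quad\Longleftrightarrow\quad\lim_{k\to\infty}\sup_nu_k(\eta_n)=0.$$

*(ii) Under $(\mathcal S)_2$, let $N\ge4\Lambda_*$ and $m=\lfloor N/(4\Lambda_*)\rfloor$. For all $n\ge0$ and $r\ge1$,*

$$\frac c{\Lambda_*}\Big(u_m(\eta_n)-\frac C{\sqrt m}\Big)\le\big\|\,\|\eta_n^N-\eta_n\|_{\mathcal F}\big\|_r\le\bar u_m(\eta_n)+C\sqrt{\frac rm}.$$

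*In particular, for $0<\theta\le1/2$ and $r\ge1$,*

$$\sup_n\big\|\,\|\eta_n^N-\eta_n\|_{\mathcal F}\big\|_r=O(N^{-\theta})\quad\Longleftrightarrow\quad\sup_nu_k(\eta_n)=O(k^{-\theta}).$$

**Proof:** For (i), fix $T$ and take $p=(n-T)_+$. By (6), any integer $m$ with $1\le m\le N/(4L_T)$ is admissible, and $\beta_{p-1,n}\le\beta(T+1)$.

If $\sup_nu_k(\eta_n)\to0$, then $\sup_n\bar u_m(\eta_n)\to0$, and (19) gives

$$\limsup_N\sup_n\mathbb E\|\eta_n^N-\eta_n\|_{\mathcal F}\le2\beta(T+1).$$

Conversely, if the particles converge uniformly in time, then (20) with $N=\lceil4L_T\rceil m$ gives

$$\limsup_m\sup_nu_m(\eta_n)\le C\beta(T+1).$$

In both cases, let $T\to\infty$ and use Proposition 2.1.

For (ii), take $p=0$ in Theorem 4.2 and note that $N/m\le8\Lambda_*$. The last assertion follows because $m^{-1}\sum_{k\le m}k^{-\theta}\le2m^{-\theta}$. ∎

Our last theorem keeps the stability hypothesis of [10, Theorem 2.11], which involves only the class $\mathcal F$. Put

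$$D(T)=\sup_{q\ge0}\ \sup_{\mu,\nu}\|\Phi_{q,q+T}(\mu)-\Phi_{q,q+T}(\nu)\|_{\mathcal F}.$$

**Theorem 4.4** *Assume $(\mathcal G)_a$, and let $\mathcal F$ be a class.*

*(i) If $D(T)\to0$ and $\sup_\nu u_k(\nu)\to0$, then $\sup_n\mathbb E\|\eta_n^N-\eta_n\|_{\mathcal F}\to0$.*

*(ii) Suppose that $I(\mathcal F)<\infty$ and that $D(T)\le e^{-\gamma T}$ for all $T\ge T_0$, where $\gamma>0$. Then, for all $N\ge1$ and $r\ge1$,*

$$\sup_n\big\|\,\|\eta_n^N-\eta_n\|_{\mathcal F}\big\|_r\le C_{a,T_0}\,(1+I(\mathcal F))\Big(\frac rN\Big)^{\alpha/2},\qquad\alpha=\frac\gamma{\gamma+\log a}.$$

*(iii) For every $a>1$ and $\gamma>0$, there are a time homogeneous model and a class satisfying the hypotheses of (ii) such that*

$$\liminf_{N\to\infty}\ N^{\alpha/2}(\log N)^3\,\sup_n\mathbb E\|\eta_n^N-\eta_n\|_{\mathcal F}>0.$$

**Proof:** Fix $T$ and put $p=(n-T)_+$. Given the generations before $p$, the particles from time $p$ on form the particle system of the shifted model with initial law $\mu_p$. Moreover $\|\Phi_{p,n}(\mu_p)-\eta_n\|_{\mathcal F}\le D(T)$, and this difference vanishes if $p=0$. Apply (19) to the shifted model, over its whole time interval. If $m=\lfloor N/(4L_T)\rfloor\ge1$, we obtain

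$$\sup_n\big\|\,\|\eta_n^N-\eta_n\|_{\mathcal F}\big\|_r\le D(T)+\sup_\nu\bar u_m(\nu)+C\sqrt{r/m}.$$

Letting $N\to\infty$ and then $T\to\infty$ proves (i).

By (1), the right-hand side is at most

$$D(T)+C(1+I(\mathcal F))\sqrt{rL_T/N}.$$

This bound also holds when $m=0$, since the error never exceeds $2$. For $r\le N$, the choice

$$T=\max\Big\{\lceil T_0\rceil,\ \Big\lceil\frac{\log(N/r)}{2(\gamma+\log a)}\Big\rceil\Big\}$$

gives (ii). For $r>N$, (ii) is trivial. Assertion (iii) is proved in Example 5.2. ∎

**Remarks 4.5:**

- Theorem 4.4 implies the uniform convergence in [10, Theorem 2.11] and strictly improves its exponent. Constant fitness functions are covered by taking any $a>1$. Theorem 4.3 uses a stronger form of stability, but it puts no entropy condition on $\mathcal F$ and involves only the measures $\eta_n$ of the actual flow.

- If $I(\mathcal F)<\infty$, then (1) and (19) give the bound $C(I(\mathcal F)+\sqrt r)\sqrt{\Lambda_{0,n}/N}$. For a single function, the telescoping estimate of [3, Section 7.4] is of order $\Lambda'/\sqrt N$. Here $\Lambda'$ is the sum (5) with Dobrushin coefficients in place of the Doeblin coefficients, which are at least as large. When the two are comparable, the constant is replaced by its square root.

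- Suppose that $(\mathcal G)_a$ holds and that the $K_n(x,\cdot)$ have densities in $[\epsilon,1/\epsilon]$ with respect to a probability measure depending only on $n$. Then $R_{q,n}\le a^2\epsilon^{-2}$. Each factor in the product formula [10, (26)] for $K_{q,n}$ dominates a fixed measure of mass $\epsilon^2$, so $\beta_{q,n}\le(1-\epsilon^2)^{n-q}$. Hence $\Lambda_*\le a^2\epsilon^{-4}$.

## 5 Examples

**Example 5.1 (The order of $m$).** Let $E=\{-1,1\}$ and $g_n=1$, and let $\eta_0$ be uniform. Take $K_n(x,\cdot)=(1-\epsilon)\delta_x+\epsilon\eta_0$, with $0<\epsilon<1$. Then $\beta_{q,n}=(1-\epsilon)^{n-q}$ and $\Lambda_*=1/\epsilon$.

For $f(x)=x$, the mean square error $v_n=\mathbb E(\eta_n^N(f)^2)$ satisfies

$$v_n=\frac1N+\Big(1-\frac1N\Big)(1-\epsilon)^2v_{n-1}.$$

For $N\ge\Lambda_*$, it follows that

$$\lim_nv_n\ge\frac1{1+2N\epsilon}\ge\frac{\Lambda_*}{3N}.$$

On the other hand, (19) with $p=0$ gives $v_n\le C/m$. So the restriction $m\le N/(4\Lambda_{0,n})$ cannot be relaxed in general by more than a universal factor.

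**Example 5.2 (The exponent).** Fix $a>1$ and $\gamma>0$, and put $M_T=\lceil T^{-4}e^{2\gamma T}\rceil$. Let $E$ be the countable discrete space

$$E=\{\partial\}\cup\{(T,k,l):\ T\ge1,\ 0\le k\le T,\ 1\le l\le M_T\}.$$

The mutation is deterministic. It sends $(T,k,l)$ to $(T,k-1,l)$ if $k\ge1$, and it sends $(T,0,l)$ and $\partial$ to $\partial$. The fitness is $1/a$ at $\partial$ and $a$ elsewhere.

The law $\eta_0$ spreads mass $c_0T^{-2}a^{-2T}$ uniformly over the points $(T,T,l)$, where $c_0$ is the normalizing constant. The class $\mathcal F$ consists of the functions

$$e^{-\gamma T}\,1_{\{(T,0,l):\ l\in S\}},\qquad T\ge1,\quad S\subset\{1,\dots,M_T\}.$$

*The hypotheses.* A point $(T,0,l)$ cannot be reached in more than $T$ steps. Hence $D(j)\le e^{-\gamma j}$ for all $j$.

If $\varepsilon>e^{-\gamma(T+1)}$, the functions with index larger than $T$ are uniformly within $\varepsilon$ of zero. Thus $\log\mathcal N(\varepsilon,\mathcal F)\le\sum_{j\le T}M_j$, and

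$$I(\mathcal F)\le\sum_{T\ge1}e^{-\gamma T}\sum_{j\le T}\sqrt{M_j}=\frac1{1-e^{-\gamma}}\sum_{j\ge1}e^{-\gamma j}\sqrt{M_j}<\infty.$$

*The flow.* At time $T$, the initial component with index $j$ has unnormalized mass $c_0j^{-2}a^{T-2j}$ if $j\ge T$, and $c_0j^{-2}a^{2-T}$ if $j<T$. The total is at most $2c_0a^{2-T}$. So $\eta_T$ gives each point $(T,0,l)$ mass at least $1/(2a^2T^2M_T)$.

*The particles.* Suppose that

$$N\le N_T:=\frac{e^{2(\gamma+\log a)T}}{2c_0T^2}.$$

The mean number of initial particles on the points $(T,T,l)$ is then at most $M_T/2$. If $(T,T,l)$ is empty at time $0$, then $(T,0,l)$ is empty at time $T$. Taking for $S$ the set of these empty labels gives

$$\mathbb E\|\eta_T^N-\eta_T\|_{\mathcal F}\ge\frac{e^{-\gamma T}}{4a^2T^2}.$$

For large $N$, let $T$ be the smallest integer with $N\le N_T$. Since $N>N_{T-1}$, we have $T=O(\log N)$ and $e^{-\gamma T}\ge c_1(NT^2)^{-\alpha/2}$, where $c_1>0$ depends only on $a$ and $\gamma$. As $\alpha\le1$, this proves Theorem 4.4(iii).

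**Example 5.3 (Lipschitz functions).** Let $\mathcal F$ be a class of $1$-Lipschitz functions on $E$; its entropy integral may be infinite. Let $s>2$. Suppose that each $\eta_n$ is carried by a set that can be covered by $C_0\delta^{-s}$ balls of radius $\delta$, for all $0<\delta\le1$. Dudley's theorem [12] then gives $u_k(\eta_n)\le C(s,C_0)\,k^{-1/s}$. Under $(\mathcal G)_a$ and $(\mathcal S)_2$, Theorem 4.3 yields, for every $r\ge1$,

$$\sup_n\big\|\,\|\eta_n^N-\eta_n\|_{\mathcal F}\big\|_r=O(N^{-1/s}).$$

The exponent depends on the measures $\eta_n$ and not on the ambient space, which may be infinite dimensional.

## References

[1] M. Caffarel, P. Del Moral and L. de Montella. On the mathematical foundations of Diffusion Monte Carlo. arXiv:2402.04642, 2024.

[2] J.T. Cox, K. Fleischmann and A. Greven. Comparison of interacting diffusions and an application to their ergodic theory. *Probability Theory and Related Fields*, 105, 1996.

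[3] P. Del Moral. *Feynman-Kac Formulae. Genealogical and Interacting Particle Systems with Applications.* Springer, 2004.

[4] P. Del Moral and M. Gerber. A perturbation theory for Feynman-Kac models and their particle interpretations. arXiv:2610.21587, 2026.

[5] P. Del Moral, M. Gerber and A. Jasra. A Lyapunov approach to uniform-in-time estimates for Feynman-Kac particle models. arXiv:2612.36283, 2026.

[6] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Annales de l'Institut Henri Poincaré*, 37, 2001.

[7] P. Del Moral, E. Horton and A. Jasra. On the stability of positive semigroups. *The Annals of Applied Probability*, 33, 2023.

[8] P. Del Moral, P. Hu and L. Wu. On the concentration properties of interacting particle processes. *Foundations and Trends in Machine Learning*, 3, 2012.

[9] P. Del Moral and M. Ledoux. Convergence of empirical processes for interacting particle systems with applications to nonlinear filtering. *Journal of Theoretical Probability*, 13, 2000.

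[10] P. Del Moral and L. Miclo. Branching and interacting particle systems approximations of Feynman-Kac formulae with applications to non-linear filtering. *Séminaire de Probabilités*, 34:1–145, 2000.

[11] R. Douc, E. Moulines and J. Olsson. Long-term stability of sequential Monte Carlo methods under verifiable conditions. *The Annals of Applied Probability*, 24:1767–1802, 2014.

[12] R.M. Dudley. The speed of mean Glivenko-Cantelli convergence. *The Annals of Mathematical Statistics*, 40, 1969.

[13] W. Feller. Diffusion processes in genetics. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

[14] L. Journel and M. Rousset. The particle approximation of quasi-stationary distributions: concentration bounds in the uniform case. arXiv:2412.15820, 2024.

[15] T.G. Kurtz and E.R. Rodrigues. Poisson representations of branching Markov and measure-valued branching processes. *The Annals of Probability*, 39, 2011.

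[16] F. Le Gland and N. Oudjane. A sequential particle algorithm that keeps the particle system alive. In *Stochastic Hybrid Systems*. Springer, 2006.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[18] S.P. Meyn and R.L. Tweedie. *Markov Chains and Stochastic Stability.* Springer, 1993.

[19] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[20] R. van Handel. Uniform time average consistency of Monte Carlo particle filters. *Stochastic Processes and their Applications*, 119, 2009.

[21] N. Whiteley. Stability properties of some particle filters. *The Annals of Applied Probability*, 23:2500–2537, 2013.
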